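# Model Predictive Control of District Heating Grids with Stabilizing Terminal Ingredients for Every Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) can coordinate the producers, pumps and storages of a district heating grid (DHG) under operating constraints. Rose, Gernandt, Machado and Schiffer proved that it locally stabilizes an Euler-discretized DHG model, provided that a rank condition holds and the step size is sufficiently small. We remove both hypotheses. For every connected grid with a producer, every interior set point and every step size, MPC with suitable terminal ingredients and a sufficiently long horizon is asymptotically stabilizing. This holds even if the linearization is not stabilizable, which can happen only above an explicit, sharp step size bound. For grids with heat losses in all components, we also characterize the stabilizable set points, including those with saturated inputs, by a graph condition. This second result holds for exact sampling with any period and for Euler steps below an explicit bound. It provides closed-form terminal ingredients that work for every horizon and cover all admissible storage levels.

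## I. Introduction

District heating grids (DHGs) supplied from renewable sources rely on several producers and on thermal energy storages (TESs) [2]. Their operation requires the joint control of mass flows and heat flows. Since mass flows multiply temperatures in the energy balance, this is a nonlinear control problem.

The literature approaches it through optimization and through feedback design. Nonlinear operational optimization is studied in [3], and an economic model predictive controller with a numerical convergence analysis in [4]. Passivity properties and decentralized controllers for grids with several producers are derived in [5], [6].

Model predictive control (MPC) combines optimization with feedback, and a terminal cost and a terminal region can guarantee its stability [7], [8]. The usual constructions of these terminal ingredients, including their extension to varying references [9], need a stabilizable linearization. Explicit guarantees for positive systems on graphs are given in [10], for linear dynamics and linear costs.

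The closest work is that of Rose, Gernandt, Machado and Schiffer [1]. They consider an Euler-discretized DHG with positive heat losses and a set point with inactive input constraints. They prove that the linearization is stabilizable if a rank condition on the topology holds and the step size is sufficiently small. No bound on the step size is given, initial feasibility is assumed, and the terminal region is computed by nonconvex optimization without a certificate. Piecewise constant references are left for future work. We know of no later result that removes these restrictions.

This paper makes three contributions, all for connected grids with at least one producer.

First, the rank condition always holds (Lemma II.1). At interior set points, the linearization is stabilizable up to an explicit step size, and for almost all component masses it is controllable at every step size (Proposition III.3). The bound is sharp (Proposition IV.1), so linearization cannot cover all cases.

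Second, MPC with a sufficiently long horizon nevertheless stabilizes every interior set point of the Euler model, for **every** step size and all masses, with or without heat losses (Theorem III.6). This is our main result. The terminal region may be lower-dimensional, and the horizon is not explicit.

Third, assume positive heat losses, and either exact sampling or an Euler step below an explicit bound. We then give a necessary and sufficient graph condition for stabilizability that allows saturated inputs. Under this condition, closed-form terminal ingredients yield exponential stability for every horizon, globally if the temperatures are unconstrained (Theorem III.11). The construction extends to time-varying references under margin conditions (Theorem III.10).

The main proof follows Coron's return method [11]. It uses tangent vectors (see [12]), the idea of turning a reachable direction by the free dynamics [13], the spectral condition for positive controls from [14], and a reachability argument for switched systems as in [15]. The graph condition rests on the classical cut argument for network flows [16].

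Section II recalls the model, and Section III contains the stability results. Section IV is an analytical case study, and Section V concludes.

### Notation

The canonical unit vectors are $\mathbf e_i$, and $\mathbf 1$ is the vector of ones. Inequalities and absolute values of vectors are taken entrywise. We write $\|x\|_Q^2=x^\top Qx$, and $\|\cdot\|$ is the Euclidean or spectral norm. A bar marks a reference value, a tilde the deviation from it, and $x^+$ is the successor state. Standard facts on M-matrices are taken from [17].

## II. Thermo-hydraulic model

We use the model of [1]. The grid is a weakly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without self-loops. A vertex is a pipe intersection, the hot layer of a TES or the cold layer of a TES. An edge is a pipe, a consumer or a producer. We assume that there is a producer and fix one, denoted by $p$. The elements of $\mathcal I=\mathcal V\cup\mathcal E$ are called *cells*.

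The column of the incidence matrix $B$ for the edge $(v,v')$ is $\mathbf e_{v'}-\mathbf e_v$. The rows belonging to the set $\mathcal V_{\rm h}$ of hot layers form $B_{\rm h}$.

### Balance of mass

Cell $i$ has mass $m_i>0$. Only the masses of the TES layers vary, and each TES has constant total mass. The vector $m_{\rm h}$ of hot masses thus determines $M=\operatorname{diag}(m_i)$. The edge flows $q$ satisfy

$$\dot m_{\rm h}=B_{\rm h}q,\qquad q\in\mathcal K. \tag{1}$$

Here, $\mathcal K$ consists of all $q$ for which $Bq$ vanishes at the intersections and sums to zero over the two layers of each TES. This is the cycle space of the graph obtained by merging the layers of each TES. Hence $\mathcal K=\operatorname{im}F^\top$ for the fundamental cycle matrix $F$ of [1]. The rank condition assumed there is $\ker FB_{\rm h}^\top=\{0\}$.

**Lemma II.1.** *We have $B_{\rm h}\mathcal K=\mathbb R^{\mathcal V_{\rm h}}$, or equivalently $\ker FB_{\rm h}^\top=\{0\}$.*

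*Proof.* Take an undirected path from the cold layer $v'$ of a TES to its hot layer $v$. Let $\chi$ be its signed indicator, equal to $1$ on edges traversed forwards and $-1$ on edges traversed backwards. Then $B\chi=\mathbf e_v-\mathbf e_{v'}$, so $\chi\in\mathcal K$ and $B_{\rm h}\chi=\mathbf e_v$. ∎

### Balance of energy

Let $q_{ij}$ be the flow from cell $j$ into cell $i$. Thus $q_{ev}=q_{v'e}=q_e$ for $e=(v,v')$, and all other $q_{ij}$ vanish. Define

$$(A(q)z)_i=\sum_jq_{ij}(z_j-z_i),\qquad \phi_i(q)=\sum_jq_{ij}.$$

With the specific heat capacity normalized to one, the temperatures obey

$$M\dot T=A(q)T-K(T-T_{\rm a}\mathbf 1)+P_{\rm pr}-P_{\rm d}. \tag{2}$$

The matrix $K=\operatorname{diag}(\kappa_i)$ contains the heat loss coefficients $\kappa_i\ge0$, and $T_{\rm a}$ is the ambient temperature. The heat flows $P_{\rm pr}$ and $P_{\rm d}$ are supported on the producers and the consumers, respectively.

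### State space model

Write (1), (2) as $\dot x=f(x,u,d)$ with $x=(m_{\rm h},T)$, $u=(q,P_{\rm pr})$ and $d=(P_{\rm d},T_{\rm a})$. The constraint sets are

$$\begin{aligned}\mathbb X&=\mathbb M\times\{T:T_{\rm lb}\le T\le T_{\rm ub}\},\\ \mathbb U&=\{u:q\in\mathcal K,\ q_{\rm lb}\le q\le q_{\rm ub},\ P_{\rm lb}\le P_{\rm pr}\le P_{\rm ub}\text{ at the producers}\}.\end{aligned}$$

The set $\mathbb M$ is a compact box on which $0<m_i^-\le m_i\le m_i^+$. The input bounds are finite with $q_{\rm lb}\ge0$, and the temperature bounds may be infinite.

For a step size $\Delta t>0$, the *Euler model* of [1] is

$$x^+=x+\Delta t\,f(x,u,d).$$

In the *exactly sampled model*, $x^+$ is the solution of (1), (2) after time $\Delta t$ with $u$ and $d$ held constant. It is well defined whenever $m_{\rm h},m_{\rm h}^+\in\mathbb M$.

A *set point* is a tuple $(\bar x,\bar u,\bar d)$ with $f(\bar x,\bar u,\bar d)=0$, $\bar x\in\operatorname{int}\mathbb X$ and $\bar u\in\mathbb U$. It is *interior* if all inequalities in $\mathbb U$ are strict. Every set point satisfies $B\bar q=0$. At an interior one also $\bar q>0$, so every edge lies on a directed cycle and $\mathcal G$ is strongly connected.

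## III. Model predictive controller

For a reference sequence $(\bar x(k),\bar u(k),\bar d(k))$ and arbitrary positive definite $Q,R$, let

$$\ell(k,x,u)=\|x-\bar x(k)\|_Q^2+\|u-\bar u(k)\|_R^2.$$

Let $C(k,\cdot)\ge0$ be a continuous terminal cost and $\mathbb X_{\rm f}(k)\subset\mathbb X$ a closed terminal region. We omit $k$ for constant references. As in [1], the plant equals the prediction model, the state is measured, and the disturbance $\bar d(k)$ is known.

**Problem III.1.** *Given $x(k_0)$, minimize*

$$\sum_{k=k_0}^{k_0+N-1}\ell(k,x(k),u(k))+C(k_0+N,x(k_0+N))$$

*subject to the discrete-time model, $(x(k),u(k))\in\mathbb X\times\mathbb U$ and $x(k_0+N)\in\mathbb X_{\rm f}(k_0+N)$.*

If the problem is feasible, its minimum $V(k_0,x(k_0))$ is attained because $\mathbb U$ is compact. The controller applies the first input of a minimizer. We recall the standard argument of [8].

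**Lemma III.2.** *Suppose that for all $k$ and $x\in\mathbb X_{\rm f}(k)$ some $u\in\mathbb U$ gives*

$$x^+\in\mathbb X_{\rm f}(k+1),\qquad C(k+1,x^+)+\ell(k,x,u)\le C(k,x)+\gamma(k). \tag{3}$$

*Then Problem III.1 is feasible on $\mathbb X_{\rm f}(k)$, where $V(k,x)\le C(k,x)+\sum_{j=k}^{k+N-1}\gamma(j)$. It is recursively feasible, and the closed loop satisfies*

$$V(k+1,x^+)\le V(k,x)-\ell(k,x,u)+\gamma(k+N). \tag{4}$$

*Proof.* For the first claim, apply (3) $N$ times. For the others, drop the first input of a minimizer and append an input given by (3). ∎

### Stabilizability of the linearization

In this subsection and the next, we consider the Euler model at an interior set point. The matrix

$$G=A(\bar q)-K-\mathbf e_p\mathbf e_p^\top$$

has a negative diagonal and nonnegative off-diagonal entries, and it is irreducibly diagonally dominant. Thus $-G$ is a nonsingular M-matrix, even for $K=0$, and $\bar M^{-1}G$ is Hurwitz.

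**Proposition III.3.** *(i) The linearization is stabilizable if*

$$\Delta t\le\bar\tau:=\min_{i\in\mathcal I}\frac{\bar m_i}{\phi_i(\bar q)+\kappa_i}.$$

*(ii) Fix all data except the masses $(\bar m_i)_{i\in\mathcal I}$, which do not enter the steady state equations. Outside a Lebesgue null set of masses, the linearization is controllable for every $\Delta t>0$.*

*Proof.* The right-hand side of (2) vanishes at the set point. With $S_0=I+\Delta t\bar M^{-1}(A(\bar q)-K)$, the linearization is therefore

$$\tilde m_{\rm h}^+=\tilde m_{\rm h}+\Delta tB_{\rm h}\tilde q,\qquad \tilde T^+=S_0\tilde T+\Delta t\bar M^{-1}\big(A(\tilde q)\bar T+\tilde P_{\rm pr}\big).$$

By the Hautus test, an uncontrollable eigenvalue $z$ has a left eigenvector $(y_{\rm h},y)$ that annihilates the input matrix. If $y=0$, Lemma II.1 gives $y_{\rm h}=0$. Hence

$$y\ne0,\qquad y^\top S_0=zy^\top,\qquad y_p=0. \tag{5}$$

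(i) Here $S_0\ge0$ entrywise and $S_0\mathbf 1\le\mathbf 1$. If $|z|\ge1$, then $|y|^\top\le|y|^\top S_0$, and summing the entries shows equality. So $y_j=0$ implies $y_i=0$ whenever $\bar q_{ij}>0$. Starting from $p$, strong connectivity yields $y=0$, a contradiction.

(ii) By (5), $y$ is a left eigenvector of $\bar M^{-1}G$ with $y_p=0$. The Kalman determinant of $(DG,\mathbf e_p)$ is a polynomial in the diagonal matrix $D$. It thus suffices to find one $D$ for which this pair is controllable.

Number the cells so that $p=1$ and every other cell is fed by an earlier one. Let $G_k$ be the leading $k\times k$ block of $G$. Then $-G_k$ is a nonsingular M-matrix, and the numbering gives $G_k^{-1}\mathbf e_1<0$.

Suppose that $(D_kG_k,\mathbf e_1)$ is controllable for a positive diagonal $D_k$, which is true for $k=1$. Put $D_{k+1}=\operatorname{diag}(D_k,t)$ and divide the last state coordinate by $t$. As $t\downarrow0$, the transformed matrix $D_{k+1}G_{k+1}$ tends to

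$$\begin{bmatrix}D_kG_k&0\\ g^\top&0\end{bmatrix},\qquad g\ge0,\quad g\ne0.$$

Let $(y,y')$ be a left eigenvector of this limit. If $y'=0$, then $y_1\ne0$ by induction. Otherwise the eigenvalue is zero and $y_1=-y'g^\top G_k^{-1}D_k^{-1}\mathbf e_1\ne0$. The limit pair is controllable, and so is the pair for small $t>0$. ∎

### Asymptotic stabilization for every step size

Section IV shows that the linearization can have unstable uncontrollable modes. To control them, we first show that varying the flows lets a single producer reach every temperature. For $q\in\ker B$, define

$$S(q)=I+\Delta t\bar M^{-1}\big(A(q)-K-\mathbf e_p\mathbf e_p^\top\big).$$

**Lemma III.4.** *There are $n_1\in\mathbb N$ and a dense set of sequences $(q(k))\in(\ker B)^{n_1}$ for which the system*

$$z(k+1)=S(q(k))z(k)+g(k)\mathbf e_p,\qquad z(0)=0,$$

*with scalar input $g$, can reach every vector in $n_1$ steps.*

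*Proof.* Consider the affine family

$$\mathcal S=\{S(q)+\theta\mathbf e_p\mathbf e_p^\top:q\in\ker B,\ \theta\in\mathbb R\}.$$

The parameter $\theta$ acts as a feedback and does not change reachable spaces. The family contains

$$I-\Delta t\bar M^{-1}K+t\,\Delta t\bar M^{-1}\big(A(\bar q)-\mathbf e_p\mathbf e_p^\top\big),$$

which is invertible for large $t$. Its invertible members are therefore dense in it.

Among all finite sequences in $\mathcal S$, choose one whose reachable space $\mathcal R$ has maximal dimension, and let $n_1$ be its length. For invertible $S\in\mathcal S$, the space $S\mathcal R+\mathbb R\mathbf e_p$ is again a reachable space. By maximality it equals $S\mathcal R$ and is again maximal. Iterating, we find that $\mathcal R$ contains

$$\mathcal Y=\operatorname{span}\{S_1^{-1}\cdots S_k^{-1}\mathbf e_p:k\ge0,\ S_j\in\mathcal S\text{ invertible}\}.$$

This space is invariant under each $S^{-1}$, hence under each invertible $S\in\mathcal S$, and by density under all of $\mathcal S$. Taking differences, it is invariant under $\bar M^{-1}A(\chi)$ for the indicator $\chi$ of any directed cycle.

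If cell $j$ feeds cell $i$, choose a simple directed cycle on which $i$ follows $j$. Then $A(\chi)\mathbf e_j=\mathbf e_i-\mathbf e_j$, so $\mathbf e_j\in\mathcal Y$ implies $\mathbf e_i\in\mathcal Y$. Since $\mathbf e_p\in\mathcal Y$, we obtain $\mathcal R=\mathbb R^{\mathcal I}$.

Some maximal minor of the reachability matrix is thus a nonzero polynomial on $(\ker B)^{n_1}$. It is nonzero on a dense set. ∎

Varying the flows also displaces the temperatures, and the next lemma serves to compensate this exactly. For a system $y^+=\Psi(y,s)$, a *word* $w$ is a finite sequence of inputs $s$. Its size $\|w\|$ is their largest norm, and $\Psi_w(y)$ is the state reached from $y$. The word $ww'$ is $w$ followed by $w'$.

We use two classical results.

- *Curve selection* [18]. If $0$ lies in the closure of a semialgebraic set, there is a curve $w(t)$, analytic near $t=0$, with $w(0)=0$ that lies in the set for small $t>0$.
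- *Pólya's theorem* [19]. If a real polynomial $h$ is positive on $[0,\infty)$, then all coefficients of $(1+t)^jh(t)$ are positive for large $j$.

**Lemma III.5.** *Let $\Psi$ be a rational map without poles from a neighborhood of the origin of $\mathbb R^a\times\mathbb R^b$ to $\mathbb R^a$. Suppose that $\Psi(y,0)=Ly$, where $L$ has no eigenvalue in $(0,\infty)$. Then there is $n_2\in\mathbb N$ with the following property. For all $l\in\mathbb N$ and $\eta>0$, every sufficiently small word $w$ of length $l$ admits a word $w'$ of length $n_2$ with $\|w'\|\le\eta$ and $\Psi_{ww'}(0)=0$.*

*Proof.* For words of fixed length $l$, continuous differentiability gives

$$\Psi_w(y)=\Psi_w(0)+L^ly+o(\|y\|)\qquad\text{as }(y,w)\to0. \tag{6}$$

The matrix $L$ is invertible on $Z=\operatorname{im}L^a$. Call a subspace $W\subset Z$ *attainable* if there are words $w_W(\xi)$ of fixed length, depending continuously on small $\xi\in W$, such that

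$$w_W(0)=0,\qquad \Psi_{w_W(\xi)}(0)=\xi+o(\|\xi\|).$$

The zero subspace is attainable. Choose an attainable $W$ of maximal dimension. After appending $a$ zero inputs and replacing $W$ by $L^aW$, we may assume that its words end in $a$ zeros. They then lead into $Z$ from any small initial state. Let $n_2$ be their length and $\pi$ the orthogonal projection onto $W$.

*Step 1: for small $y$, there is $\xi=O(\|y\|)$ with $\Psi_{w_W(\xi)}(y)\in Z\cap W^\perp$.* By (6),

$$\xi-\pi\Psi_{w_W(\xi)}(y)=-\pi L^{n_2}y+o(\|y\|)+o(\|\xi\|).$$

For small $y$, the left-hand side maps the ball in $W$ of radius $(\|L^{n_2}\|+1)\|y\|$ continuously into itself. A fixed point exists by Brouwer's theorem and has the required property.

*Step 2: for each $l$, sufficiently small words of length $l$ cannot lead from $0$ to a nonzero point of $Z\cap W^\perp$.* Suppose otherwise. Within a small ball, the words that do so form a semialgebraic set with $0$ in its closure. Along a curve given by curve selection, the endpoint is $t^kz+O(t^{k+1})$ with $k\ge1$ and $0\ne z\in Z\cap W^\perp$. Reparametrizing gives a continuous family of words with

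$$w(0)=0,\qquad \Psi_{w(t)}(0)=tz+o(t),\qquad t\ge0.$$

Prepending zeros increases $l$ without changing the endpoint. We may thus take $l$ to be a prime that exceeds the order of every root of unity of the form $\lambda/|\lambda|$, where $\lambda\ne0$ is an eigenvalue of $L$. Then $\Lambda=L^l|_Z$ has no eigenvalue in $[0,\infty)$.

Let $Z_0=\operatorname{span}\{\Lambda^jz:j\ge0\}$. Apply Pólya's theorem to the characteristic polynomial of $\Lambda$. By the Cayley–Hamilton theorem, there are $J>\dim Z$ and $c_0,\dots,c_{J-1}>0$ with

$$\sum_{j<J}c_j\Lambda^jz=0.$$

Expand $\zeta\in Z_0$ in the vectors $\Lambda^jz$, $j<J$, with coefficients linear in $\zeta$. Adding a large fixed multiple of $\|\zeta\|c_j$ to the $j$th coefficient gives

$$\zeta=\sum_{j<J}t_j(\zeta)\Lambda^jz,\qquad 0\le t_j(\zeta)=O(\|\zeta\|),$$

with continuous $t_j$. By repeated use of (6), the word $w_W(\xi)\,w(t_{J-1}(\zeta))\cdots w(t_0(\zeta))$ leads from $0$ to

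$$\Lambda^J\xi+\zeta+o(\|\xi\|+\|\zeta\|).$$

Composing with a linear right inverse of $(\xi,\zeta)\mapsto\Lambda^J\xi+\zeta$ shows that $\Lambda^JW+Z_0=\Lambda^J(W+Z_0)$ is attainable. Since $z\notin W$, this contradicts maximality.

*Step 3.* Given a small word $w$ of length $l$, apply Step 1 to $y=\Psi_w(0)$ and set $w'=w_W(\xi)$. Then $w'\to0$ as $w\to0$, and $\Psi_{ww'}(0)\in Z\cap W^\perp$. By Step 2 for the length $l+n_2$, this point is $0$. ∎

The lemma does not apply directly to the temperatures, because $S(\bar q)$ may have eigenvalues in $(0,1)$. We apply it instead to the backward motion of an affine subspace, that is, to a graph transform.

**Theorem III.6.** *Consider the Euler model with any $\Delta t>0$ and any $\kappa_i\ge0$, and an interior set point. There are a positive definite matrix $P$, an ellipsoid $\mathbb X_{\rm f}$ in an affine subspace through $\bar x$, and $N_0\in\mathbb N$ such that the following holds for $C(x)=\|x-\bar x\|_P^2$ and every $N\ge N_0$. Problem III.1 is feasible in a neighborhood of $\bar x$ and recursively feasible. The closed-loop equilibrium $\bar x$ is asymptotically stable and attracts every feasible state.*

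*Proof.* Suppose first that $m_{\rm h}=\bar m_{\rm h}$. For $s=(\tilde q,g)\in\ker B\times\mathbb R$, apply

$$q=\bar q+\tilde q,\qquad P_{\rm pr}=\bar P_{\rm pr}+\big(\bar m_pg/\Delta t-\tilde T_p\big)\mathbf e_p.$$

The masses stay constant, and the temperature error satisfies exactly

$$\tilde T^+=S(q)\tilde T+\Delta t\bar M^{-1}A(\tilde q)\bar T+g\mathbf e_p. \tag{7}$$

Since $\bar M^{-1}G$ is Hurwitz, $S(\bar q)$ has no eigenvalue in $[1,\infty)$. Split $\mathbb R^{\mathcal I}=E_1\oplus E_2$ into real spectral subspaces of $S(\bar q)$, where $E_1$ belongs to the eigenvalues in $[0,1)$. Let $S_1,S_2$ be the restrictions. Then $S_2$ has no eigenvalue in $[0,\infty)$.

*Terminal ingredients.* Under $s=0$, the subspace $\{\tilde m_{\rm h}=0,\ \tilde T\in E_1\}$ is invariant and carries stable linear dynamics. The infinite sum of stage costs is a positive definite quadratic form on it. Extend this form to a positive definite $C$ on the whole space, and put

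$$\mathbb X_{\rm f}=\{x:\tilde m_{\rm h}=0,\ \tilde T\in E_1,\ C(x)\le\alpha\}.$$

For small $\alpha>0$, all constraints hold on this set under $s=0$, and (3) holds with $\gamma=0$.

*A small word that preserves $E_1$.* Write $\tilde T=\tilde T_1+\zeta$ with $\tilde T_1\in E_1$ and $\zeta\in E_2$, and let $\xi=(\tilde T_1,1)$. Then (7) becomes

$$\xi^+=H_{11}(s)\xi+H_{12}(s)\zeta,\qquad \zeta^+=H_{21}(s)\xi+H_{22}(s)\zeta.$$

The blocks are affine in $s$. At $s=0$ the off-diagonal blocks vanish, $H_{11}=\operatorname{diag}(S_1,1)$ and $H_{22}=S_2$. For linear maps $Y:E_1\times\mathbb R\to E_2$, define

$$\Psi(Y,s)=\big(H_{22}(s)-YH_{12}(s)\big)^{-1}\big(YH_{11}(s)-H_{21}(s)\big).$$

This map is rational without poles near the origin, and substitution shows that

$$\zeta=\Psi(Y,s)\xi\quad\Longrightarrow\quad\zeta^+=Y\xi^+. \tag{8}$$

Moreover, $\Psi(Y,0)=S_2^{-1}Y\operatorname{diag}(S_1,1)$ is linear in $Y$. Its eigenvalues are quotients $z_1/z_2$ with $z_1\in[0,1]$ and $z_2\notin[0,\infty)$, so none lies in $(0,\infty)$. Hence Lemma III.5 applies. If $E_2=\{0\}$, its conclusion is trivial.

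Fix $\eta\in(0,1]$. Choose a sufficiently small word $w$ of length $n_1$, with $\|w\|\le\eta$, whose flows $\bar q+\tilde q$, read in reverse order, belong to the dense set of Lemma III.4. Lemma III.5 yields $w'$ with $\|w'\|\le\eta$ and $\Psi_{ww'}(0)=0$.

Apply the inputs of $ww'$ to (7) in reverse order. By (8), a state with $\zeta=0$ is taken to a state with $\zeta=0$. In particular, $\tilde T=0$ is steered into $E_1$. The last $n_1$ flows of this sequence have the reachability property of Lemma III.4.

*Feasibility near $\bar x$.* Let $x_0$ be close to $\bar x$. By Lemma II.1, one step with $\tilde u=O(\|\tilde x_0\|)$ gives $\tilde m_{\rm h}=0$ and $\tilde T=O(\|\tilde x_0\|)$. Now apply the reversed word. Because (7) is affine in $\tilde T$, the endpoint differs from a point of $E_1$ by $O(\|\tilde x_0\|)$.

By Lemma III.4, this difference can be cancelled exactly by changing $g$ in the last $n_1$ steps. The change can be chosen linear in the difference. For fixed $\eta$, it is therefore at most $\eta$ if $x_0$ is close enough to $\bar x$.

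The total length $N_0=1+n_1+n_2$ does not depend on $\eta$. Hence there is a constant $c_0$, independent of $\eta$, such that for $x_0$ in an $\eta$-dependent neighborhood of $\bar x$, all states and inputs stay within $c_0\eta$ of the set point. For small $\eta$, the trajectory is admissible, ends in $\mathbb X_{\rm f}$ and has cost $O(\eta^2)$. Continuing with $s=0$ gives the same cost for each $N\ge N_0$. Thus the problem is feasible near $\bar x$, and $V(x_0)\to0$ as $x_0\to\bar x$.

*Stability.* By Lemma III.2, every feasible $x_0$ generates an admissible closed-loop trajectory with

$$\sum_{k\ge0}\|\tilde x(k)\|_Q^2\le V(x_0).$$

This proves convergence. Together with $V(x_0)\to0$, it also proves Lyapunov stability. ∎

Thus, the conclusion of [1] needs neither the rank assumption nor a small step size.

### Closed-form terminal ingredients

For large $\Delta t$, the Euler model need not approximate (1), (2). We now give an explicit design that also covers exact sampling, saturated inputs and varying references.

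**Definition III.7.** For $\eta>0$, the *residual graph* $\mathcal G_\eta(q)$ has vertex set $\mathcal V$. Each edge $e=(v,v')$ contributes the arc $v\to v'$ if $q_e\le q_{{\rm ub},e}-\eta$, and the arc $v'\to v$ if $q_e\ge q_{{\rm lb},e}+\eta$. The flow $q$ has *reserve* $\eta$ if the two layers of each TES are reachable from one another in $\mathcal G_\eta(q)$.

**Assumption III.8.** All $\kappa_i$ are positive. The reference is bounded and lies in $\mathbb X\times\mathbb U$, and its flows have a common reserve $\eta>0$. Moreover, $\hat m_{\rm h}(k):=\bar m_{\rm h}(k)+\Delta tB_{\rm h}\bar q(k)\in\mathbb M$.

Let $\hat x(k)$ be the successor of $\bar x(k)$ under $(\bar u(k),\bar d(k))$. It need not equal $\bar x(k+1)$.

Let $\Theta>0$ bound all differences $|\bar T_i-\bar T_j|$, and let $\Omega\ge0$ bound the rates $|\dot{\bar T}_i|$ given by (2) in the TES layers. For the Euler model these bounds refer to the points $\bar x(k)$. For exact sampling they refer to the solution arcs from $\bar x(k)$ to $\hat x(k)$. For a sequence of set points, one can take $\Omega=0$.

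Let $\Sigma$ be the diameter of $\mathbb M$ in the 1-norm. Choose $\varepsilon>0$ such that

$$\varepsilon\Sigma\le\eta,\qquad \varepsilon\Delta t\le1,\qquad \Delta t\big(\phi_i(\bar q(k))+\kappa_i+2\varepsilon\Sigma\big)\le m_i^-\ \text{ for all }i,k. \tag{9}$$

The last condition is required only for the Euler model. Define

$$\beta=\frac{2(2\varepsilon\Theta+\Omega)}{\min_i\kappa_i},\qquad \lambda=\min_i\frac{\kappa_i}{m_i^+},\qquad \sigma=\min\Big\{\varepsilon\Delta t,\frac{1-e^{-\lambda\Delta t}}2\Big\},$$

$$\|x\|_*=\max\{\|T\|_\infty,\beta\|m_{\rm h}\|_1\},\qquad c=\frac{\|Q\|(|\mathcal I|+\beta^{-2})+\|R\|\,|\mathcal E|\,\varepsilon^2\beta^{-2}}{\sigma}.$$

**Lemma III.9.** *Let Assumption III.8 and (9) hold. Fix $k$ and a state $x$ such that $m_{\rm h}$ and $\hat m_{\rm h}+(1-\varepsilon\Delta t)\tilde m_{\rm h}$ lie in $\mathbb M$. Then some $u\in\mathbb U$ gives $m_{\rm h}^+\in\mathbb M$ and*

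$$\|x^+-\hat x\|_*\le(1-\sigma)\|\tilde x\|_*,\qquad \ell(k,x,u)\le c\sigma\|\tilde x\|_*^2.$$

*Proof.* Put $\nu=\|\tilde x\|_*$. For each TES $j$, choose a simple path in $\mathcal G_\eta(\bar q)$ that runs from its hot to its cold layer if $\tilde m_{{\rm h},j}>0$, and from its cold to its hot layer otherwise. Let $\chi_j$ be its signed indicator, and set

$$\tilde q=\varepsilon\sum_j|\tilde m_{{\rm h},j}|\chi_j,\qquad \tilde P_{\rm pr}=0.$$

Then $\tilde q\in\mathcal K$, $B_{\rm h}\tilde q=-\varepsilon\tilde m_{\rm h}$ and $|\tilde q_e|\le\varepsilon\|\tilde m_{\rm h}\|_1\le\eta$. Each flow moves only in a direction in which it has slack $\eta$, so $u\in\mathbb U$. The bound on $\ell$ follows, and

$$m_{\rm h}^+-\hat m_{\rm h}=(1-\varepsilon\Delta t)\tilde m_{\rm h}.$$

Subtracting the energy balances gives

$$m_i\dot{\tilde T}_i=(A(q)\tilde T)_i-\kappa_i\tilde T_i+b_i,\qquad b_i=(A(\tilde q)\bar T)_i-\tilde m_i\dot{\bar T}_i. \tag{10}$$

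A simple path has at most two edges at any vertex. Therefore

$$|b_i|\le(2\varepsilon\Theta+\Omega)\|\tilde m_{\rm h}\|_1\le\kappa_i\nu/2.$$

In the Euler model, $I+\Delta tM^{-1}(A(q)-K)$ is nonnegative by (9), with row sums $1-\Delta t\kappa_i/m_i$. Hence

$$|T_i^+-\hat T_i|\le\Big(1-\frac{\Delta t\kappa_i}{2m_i}\Big)\nu\le(1-\sigma)\nu.$$

Under exact sampling, $\tilde m_{\rm h}(t)=(1-\varepsilon t)\tilde m_{\rm h}(0)$, so the bound on $b_i$ holds throughout the step. The function $h(t)=\nu(1+e^{-\lambda t})/2$ satisfies $h(0)=\nu$ and $m_i\dot h\ge-\kappa_ih+\kappa_i\nu/2$. The matrix $A(q)$ has nonnegative off-diagonal entries and $A(q)\mathbf 1=0$. The comparison principle for (10) thus gives $|T_i^+-\hat T_i|\le h(\Delta t)\le(1-\sigma)\nu$. ∎

We use the terminal ingredients

$$C(k,x)=c\|x-\bar x(k)\|_*^2,\qquad \mathbb X_{\rm f}(k)=\{x:m_{\rm h}\in\mathbb M,\ \|x-\bar x(k)\|_*\le\alpha(k)\}. \tag{11}$$

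The quantity $\omega(k)=\|\hat x(k)-\bar x(k+1)\|_*$ measures the jumps of the reference. Let $r(k)\in[0,\infty]$ be the smallest distance of an entry of $\bar T(k)$ from its bounds.

**Theorem III.10.** *Let Assumption III.8 and (9) hold. Choose radii $\alpha(k)\in(0,\infty]$ with $\inf_k\alpha(k)>0$ such that, for each $k$,*

*(a) $\alpha(k)\le r(k)$ and $\alpha(k+1)\ge(1-\sigma)\alpha(k)+\omega(k)$;*

*(b) either $B_{\rm h}\bar q(k)=0$, or $\mathbb M$ contains the 1-norm ball of radius $\alpha(k)/\beta$ around $\hat m_{\rm h}(k)$.*

*Then, for every $N\ge1$, Problem III.1 with (11) is feasible on $\mathbb X_{\rm f}(k)$ and recursively feasible. There are $c_1>0$ and $\rho\in(0,1)$ such that every feasible initial state gives*

$$\|\tilde x(k)\|_*^2\le c_1\Big(\rho^k\|\tilde x(0)\|_*^2+\sum_{j=0}^{k+N-1}\rho^{\max\{k-1-j,0\}}\omega(j)^2\Big). \tag{12}$$

*Proof.* By (b), Lemma III.9 applies on $\mathbb X_{\rm f}(k)$. Indeed, in the first alternative the new storage level is a convex combination of $m_{\rm h}$ and $\bar m_{\rm h}$, and in the second it lies in the stated ball.

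With $\nu=\|\tilde x\|_*$, the lemma gives $\nu^+\le(1-\sigma)\nu+\omega$. By convexity,

$$(\nu^+)^2\le(1-\sigma)\nu^2+\omega^2/\sigma.$$

Together with (a), this proves $\mathbb X_{\rm f}(k)\subset\mathbb X$ and (3) with $\gamma=c\omega^2/\sigma$. So Lemma III.2 applies.

Along admissible trajectories, the temperature update is affine in $T$ with uniformly bounded coefficients. Hence $V$ is bounded by a constant times $1+\nu^2$. Feasible states outside $\mathbb X_{\rm f}(k)$ have $\nu\ge\inf_k\alpha(k)>0$. Combining this with the bound of Lemma III.2 inside $\mathbb X_{\rm f}(k)$, we find $0<c_2<c_3$ such that

$$c_2\nu^2\le\ell\le V(k,x)\le c_3\Big(\nu^2+\sum_{j=k}^{k+N-1}\omega(j)^2\Big)$$

along the closed loop. With $\rho=1-c_2/c_3$, inequality (4) yields

$$V(k+1,x^+)\le\rho V(k,x)+\Big(c_2+\frac c\sigma\Big)\sum_{j=k}^{k+N}\omega(j)^2.$$

Iterating and summing the geometric series proves (12). ∎

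For example, without temperature bounds, $\alpha=\infty$ is allowed for any sequence of set points satisfying Assumption III.8 and (9). The controller is then feasible for every state in $\mathbb X$ under arbitrary switching, and it converges exponentially after a last switch. This gives a guarantee for the previewed piecewise constant stage cost that was tested numerically in [1].

For a single set point, the graph condition is also necessary.

**Theorem III.11.** *Let all $\kappa_i>0$, and consider a set point, not necessarily interior, with temperature margin $r\in(0,\infty]$. Use exact sampling with any $\Delta t>0$, or the Euler model with*

$$\Delta t<\tau:=\min_{i\in\mathcal I}\frac{m_i^-}{\phi_i(\bar q)+\kappa_i}.$$

*The following statements are equivalent.*

*(i) Every state near $\bar x$ can be steered asymptotically to $\bar x$ with inputs in $\mathbb U$.*

*(ii) The flow $\bar q$ has some reserve $\eta>0$.*

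*(iii) For all sufficiently small $\varepsilon>0$ and every $N\ge1$, Problem III.1 with $\Omega=0$ and*

$$C(x)=c\|x-\bar x\|_*^2,\qquad \mathbb X_{\rm f}=\mathbb M\times\{T:\|T-\bar T\|_\infty\le r\} \tag{13}$$

*is feasible on $\mathbb X_{\rm f}$ and recursively feasible, and $\bar x$ is exponentially stable on the feasible set.*

*Proof.* Assume (ii). For small $\varepsilon$, both (9) and $\beta\Sigma\le r$ hold. Then (11) with $\alpha=r$ coincides with (13), and Theorem III.10 with $\omega=0$ gives (iii). Clearly (iii) implies (i).

Suppose that (ii) fails. Take $\eta$ smaller than every positive slack of the flow bounds. Some TES has a layer $v$ from which its other layer is not reachable in $\mathcal G_\eta(\bar q)$. Let $\mathcal W$ be the set of vertices reachable from $v$.

Edges leaving $\mathcal W$ are at their upper bounds, and edges entering it are at their lower bounds. The net inflow to $\mathcal W$ under any admissible flow is therefore at least that under $\bar q$, which is zero. So $\sum_{i\in\mathcal W}m_i$ can never decrease. Starting from $\bar x$, move an arbitrarily small mass into $v$ from the other layer of its TES. The resulting state cannot be steered to $\bar x$, and (i) fails. ∎

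Condition (ii) holds whenever $\bar q>q_{\rm lb}$, because the residual graph for small $\eta$ then contains the reverse of the strongly connected graph $\mathcal G$. Any number of pumps and producers may thus run at their upper limits.

If the temperatures are unconstrained, or constrained to a uniform band around $\bar T$, then $\mathbb X_{\rm f}=\mathbb X$. Initial feasibility is then automatic, and the stability is global on $\mathbb X$. For the Euler model with $N=1$, the problem is a convex quadratic program.

## IV. Case Study

The example grid of [1] has positive heat losses and two interior set points. Theorem III.6 applies to both at every step size. With exact sampling or $\Delta t<\tau$, Theorem III.11 replaces the nonconvex terminal design by (13), which covers every admissible storage level. Its temperature band is uniform, so it need not contain the ellipsoids computed in [1]. The weight $c$ is large when the heat losses are small.

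We now construct a grid showing that the step size bounds are sharp.

**Proposition IV.1.** *For every $\delta>0$, there is a DHG with positive heat losses and an interior set point, with $\tau=\bar\tau$, such that the following holds for all $\Delta t\ge(1+\delta)\tau$. The linearized Euler model is not stabilizable. Moreover, no terminal cost with $C(x)=O(\|\tilde x\|^2)$ satisfies (3) with $\gamma=0$ on a terminal region that is a neighborhood of $\bar x$.*

*Proof.* Take one TES with layers $v_{\rm h},v_{\rm c}$, the producer $p=(v_{\rm c},v_{\rm h})$ and two identical branches. Each branch has intersections $a,b$, pipes $e_1=(v_{\rm h},a)$, $e_2=(a,b)$, $e_3=(b,a)$, and a consumer $e_4=(a,v_{\rm c})$.

Let $0<\theta<1/4$, $T_0>0$ and $\bar T_i=T_{\rm a}+T_0+t_i$, with the following data. For edges, $\phi_i(\bar q)$ is the edge flow.

| cell $i$ | $\phi_i(\bar q)$ | $t_i$ | $(A(\bar q)\bar T)_i$ | $m_i-\kappa_i$ | $y_i$ |
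|---|---|---|---|---|---|
| $e_1$ | $\theta$ | $3$ | $\theta$ | $2\theta$ | $-1$ |
| $a$ | $1+\theta$ | $2$ | $\theta/2-\theta^2$ | $2+\theta$ | $1$ |
| $e_2$ | $1$ | $2-\theta^2/2$ | $\theta^2/2$ | $2+4\theta$ | $-1$ |
| $b$ | $1$ | $2-\theta/2-\theta^2/2$ | $\theta/2$ | $1+(1+4\theta)^{-1}$ | $1+4\theta$ |
| $e_3$ | $1$ | $2-\theta/2-\theta^2$ | $\theta^2/2$ | $2$ | $-1$ |
| $e_4$ | $\theta$ | $1$ | $\theta$ | | $0$ |
| $v_{\rm c}$ | $2\theta$ | $0$ | $2\theta$ | | $0$ |
| $p$ | $2\theta$ | $5$ | $-10\theta$ | | $0$ |
| $v_{\rm h}$ | $2\theta$ | $4$ | $2\theta$ | | $0$ |

The producer injects $11\theta$, and each consumer extracts $\theta/2$. The choice

$$\kappa_i=\frac{(A(\bar q)\bar T+\bar P_{\rm pr}-\bar P_{\rm d})_i}{T_0+t_i}>0$$

makes this a steady state. Choose the constraints so that it is an interior set point, and the remaining masses so that $m_i^-\ge2(\phi_i(\bar q)+\kappa_i)$. Then $\tau=\bar\tau<2$.

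As $T_0\to\infty$, all $\kappa_i$ tend to zero and $\tau$ tends to a value of at least $2-4\theta$. We can thus arrange $(1+\delta)\tau\ge2$, so that $\Delta t\ge2$.

Define $y$ by the table on the first branch, with opposite signs on the second. The table gives

$$\sum_i\bar q_{ij}y_i=(\phi_j(\bar q)+\kappa_j-\bar m_j)y_j\qquad\text{for all }j,$$

where the contributions of the two branches cancel for $j=v_{\rm h}$. Equivalently, $y^\top(A(\bar q)-K)=-y^\top\bar M$.

In $y^\top A(\tilde q)\bar T$, the flow on $e=(v,v')$ has the coefficient $y_e(t_v-t_e)+y_{v'}(t_e-t_{v'})$. This vanishes for $p$, $e_1$ and $e_4$. For $e_2$ and $e_3$ it takes the opposite values $\pm(\theta+3\theta^2)/2$. The mass balance at $b$ forces $\tilde q_{e_2}=\tilde q_{e_3}$, so $y^\top A(\tilde q)\bar T=0$ on $\mathcal K$.

Since $y$ vanishes on the TES and the producer, $\psi=y^\top\bar M\tilde T$ satisfies exactly

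$$\psi^+=(1-\Delta t)\psi+\Delta t\,y^\top A(\tilde q)\tilde T. \tag{14}$$

The linearization therefore has the uncontrollable eigenvalue $1-\Delta t\le-1$.

Furthermore, (14) gives $|\psi^+|\ge|\psi|-c_4\ell(x,u)$ for some $c_4>0$. Every trajectory of finite total cost has $\psi(k)\to0$, so its cost is at least $|\psi(0)|/c_4$. Iterating (3) would bound this cost by $C(x(0))=O(\|\tilde x(0)\|^2)$. This is impossible on a neighborhood of $\bar x$, because $\psi$ is a nonzero linear functional. ∎

For this grid and these step sizes, the design of [1], [7] cannot be carried out, while Theorem III.6 still applies. The controller reaches the mode $\psi$ through the bilinear term in (14).

## V. Conclusion

For connected DHGs with a producer, MPC with terminal ingredients and a sufficiently long horizon stabilizes every interior set point of the Euler model at every step size. The design by linearization is guaranteed to work up to the step size $\bar\tau$, and this bound is sharp. With positive heat losses, and with exact sampling or Euler steps below $\tau$, a residual graph decides stabilizability, and closed-form terminal ingredients work for every horizon.

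All guarantees concern the nominal model. An explicit bound on the horizon in Theorem III.6 and robustness against forecast errors remain open.
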